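# Hyperbolic Geometry of Correlations Beyond Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the correlations of a ferromagnetic Ising model have hyperbolic geometry. Consider bounded-degree graphs, at any temperature in the interior of the range where correlations decay exponentially. We prove that negative log-correlation embeds in a hyperbolic space of bounded dimension with bounded *additive* error if and only if the graphs are uniformly Gromov hyperbolic. In that case every correlation, however small, equals $\exp(-\text{hyperbolic distance})$ up to a factor independent of size and depth. The decay may be arbitrarily slow, and we assume no symmetry and no bound on treewidth or on the range of lateral edges. The main step is an Ancona inequality for the Ising model: correlations factor along geodesics up to a constant. We also show that $\Theta(\log|V|)$ samples are necessary and sufficient to learn such a representation to any fixed relative accuracy.

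## 1 Introduction

Hyperbolic representation learning rests on the premise that dissimilarity in hierarchical data behaves like hyperbolic distance (Nickel and Kiela, 2017). Rawal and Vishwanath (2026) give this premise a generative basis. For an Ising model on a tree, correlations multiply along paths, so negative log-correlation is a tree metric and the construction of Sarkar (2011) applies. They also consider lateral edges. If these edges have bounded range and the temperature is high, they obtain an embedding with constant multiplicative distortion. At depth $R$, this determines a correlation only up to a factor $\exp(O(R))$.

We ask whether the premise itself survives beyond trees. Once a graph has cycles, a correlation is a sum over exponentially many routes, and the usual bounds on this sum diverge when correlations decay slowly compared with the growth of the graph. Comparability with a hyperbolic metric is not enough either: the metric $|x-y|+\log(1+|x-y|)$ on $\mathbb Z$ is within a factor of two of a tree metric, but it is not Gromov hyperbolic. We show that the Ising model has a rigidity that overcomes both problems.

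**Contributions.** For bounded-degree ferromagnets in the interior of the exponential-decay phase, we prove the following.

- **Factorization:** on a hyperbolic graph, $\langle X_xX_z\rangle\asymp\langle X_xX_y\rangle\langle X_yX_z\rangle$ whenever $y$ lies on a geodesic from $x$ to $z$ (Theorem 11).
- **Characterization:** a representation in fixed hyperbolic space with $\langle X_uX_v\rangle\asymp e^{-d_{\mathbb H}(\phi(u),\phi(v))}$ exists exactly when the graph is hyperbolic (Theorem 12).
- **Minimax rate:** without knowing the graph, one can learn such a representation to fixed relative accuracy from $O(\log|V|)$ samples, and this order is optimal (Theorem 13). It is $\Theta(R\log m)$ for depth $R$ and fixed branching factor $m$.

**Organization.** Section 2 sets up the model. Section 3 bounds the correlation carried around a ball, and Section 4 deduces factorization. Section 5 gives the characterization and the sample complexity. Section 6 discusses earlier work and limitations.

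## 2 Model and Setup

Let $G=(V,E)$ be a finite connected graph with degrees at most $\Delta$ and graph distance $d$.

**Definition 1 (Hyperbolic graph).** Write $(x|z)_y=\frac12\big(d(x,y)+d(z,y)-d(x,z)\big)$. The graph is *$\delta$-hyperbolic* if $(x|z)_y\ge\min\{(x|w)_y,(w|z)_y\}-\delta$ for all vertices $w,x,y,z$.

Bisecting a sequence $w_0,\dots,w_n$ repeatedly gives
$$(w_0|w_n)_y\ \ge\ \min_i\,(w_{i-1}|w_i)_y-\delta\lceil\log_2n\rceil.\tag{1}$$

**Definition 2 (Correlation metric).** Fix couplings $J_e\in[J_-,J_+]\subset(0,\infty)$. The Ising model at inverse temperature $\beta>0$ gives $x\in\{\pm1\}^V$ probability proportional to $\exp(\beta\sum_{\{u,v\}\in E}J_{uv}x_ux_v)$. Set
$$\tau_\beta(u,v)=\langle X_uX_v\rangle,\qquad D(u,v)=-\log\tau_\beta(u,v).$$
We write $\tau^H_\beta$ for the correlations of the model on a subgraph $H$.

By Griffiths' inequalities (Friedli and Velenik, 2017, Chapter 3), $\tau_\beta^H$ increases with $\beta$ and with $H$, and $\tau_\beta(x,z)\ge\tau_\beta(x,y)\tau_\beta(y,z)$. Thus $D$ is a metric.

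**Definition 3 (Exponential decay).** The model *$(A,\alpha)$-decays at $\beta_0$*, where $\alpha>0$, if $\tau_{\beta_0}(u,v)\le Ae^{-\alpha d(u,v)}$ for all $u,v$. For a family of models, $\beta_{\exp}$ is the supremum of the $\beta_0$ at which all members decay with a common $(A,\alpha)$.

**Definition 4 (Additive representation).** Let $\mathbb H^k_\kappa$ be $k$-dimensional hyperbolic space of curvature $-\kappa$. A map $\phi:V\to\mathbb H^k_\kappa$ has *additive error $C$* if $|d_{\mathbb H}(\phi(u),\phi(v))-D(u,v)|\le C$ for all $u,v$.

**Standing assumptions.** Unless stated otherwise, $G$ is $\delta$-hyperbolic, the model $(A,\alpha)$-decays at $\beta_0$, and $0<\beta<\beta_0$. All constants depend only on $(\Delta,\delta,J_\pm,A,\alpha,\beta,\beta_0)$. With $\Lambda=-\log\tanh(\beta J_-)$, Griffiths' inequalities give
$$\alpha\,d-\log A\ \le\ D\ \le\ \Lambda\,d.\tag{2}$$

**Examples.** A bounded-degree tree with lateral edges of bounded range is hyperbolic. So is the image pyramid, a quadtree in which adjacent cells of each level are joined. The pyramid has unbounded treewidth, and its lateral edges have unbounded range in the tree. The high-temperature condition $(\Delta-1)\tanh(\beta J_+)<1$ of Rawal and Vishwanath implies $\beta<\beta_{\exp}$, but it is far from necessary. For trees, $\beta_{\exp}=\infty$.

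### 2.1 The Random-Cluster Representation

For a subgraph $H$ and $s>0$, let $\mu_s=\mu_s^H$ be the probability measure on sets $\omega\subseteq E(H)$ of *open* edges given by
$$\mu_s(\omega)\ \propto\ 2^{\#\text{components of }(V(H),\omega)}\prod_{e\in\omega}\big(e^{2sJ_e}-1\big).$$
We use the following standard facts (Grimmett, 2006, Chapters 1–3).

- $\tau^H_s(u,v)=\mu_s(u\leftrightarrow v)$, where $\leftrightarrow$ denotes connection by open edges.
- $\mu_s$ is stochastically increasing in $s$.
- Given the states of any set of edges, increasing functions of the remaining edges are positively correlated.
- Given those states, the probability that another edge $e$ is open is increasing in them and lies in $[\tanh(sJ_e),\,1-e^{-2sJ_e}]$.

For an increasing event $\mathcal A$, differentiating the weights gives
$$\frac{d}{ds}\mu_s(\mathcal A)\ \ge\ 2J_-\sum_e\mathrm{Cov}(\omega_e,\mathbf 1_{\mathcal A}).\tag{3}$$
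Suppose $\mathcal A$ is nonempty, and let $h_{\mathcal A}(\omega)$ be the least number of edges that must be added to $\omega$ to enter $\mathcal A$. The function $|\omega|+h_{\mathcal A}(\omega)$ is increasing, so $\mathrm{Cov}(|\omega|,\mathbf 1_{\mathcal A})\ge-\mathrm{Cov}(h_{\mathcal A},\mathbf 1_{\mathcal A})=\mu_s(\mathcal A)\,\mathbb E_s[h_{\mathcal A}]$. This gives the inequality of Grimmett and Piza (1997):
$$\frac{d}{ds}\log\mu_s(\mathcal A)\ \ge\ 2J_-\,\mathbb E_s[h_{\mathcal A}].\tag{4}$$

We also need a standard comparison between temperatures, proved in Appendix A.

**Lemma 5 (Sprinkling).** *For $0<s<s'$ and all sufficiently small $\eta>0$, depending only on $s,s',J_\pm$:*

1. *If each edge is added to $\omega\sim\mu_s$ independently with probability $\eta$, the result is stochastically dominated by $\mu_{s'}$.*
2. *If each edge is deleted from $\omega\sim\mu_{s'}$ independently with probability $\eta$, the result stochastically dominates $\mu_s$.*

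## 3 A Superexponential Bound on Detours

We show that the correlation carried around a ball of radius $r$ is at most $e^{-cr\log r}$. This beats every exponential volume factor, however small $\alpha$ is. The proof has two steps.

1. **Robust connections are rare.** A connection between distant vertices that survives random edge deletions must be thick along most of its length. This has superexponentially small probability (Lemma 6).
2. **Fragile connections need many pivotal edges.** Given the configuration, the deletions form an independent percolation. If no distant pair is robustly connected, a connection around the ball has many pivotal edges, and further deletions destroy it (Lemma 7).

Let $\beta<\beta_1<\beta_2<\beta_0$ be equally spaced. Fix $\eta\in(0,\frac12)$ for which Lemma 5 holds for both $(\beta,\beta_1)$ and $(\beta_2,\beta_0)$, and set $p_0=1-\eta$ and $p_1=1-\eta/2$. Let $\mathbb P^\omega_p$ be the law obtained by keeping each edge of $\omega$ independently with probability $p$. For $a\ne b$, define the increasing event
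$$\mathrm{Rob}(a,b)=\big\{\omega:\ \mathbb P^\omega_{p_1}(a\leftrightarrow b)\ge d(a,b)^{-4}\big\}.$$

**Lemma 6 (Robust connections).** *There are $c,\ell_0>0$ such that, for every subgraph $H$ and all $a,b\in V(H)$ with $\ell=d(a,b)\ge\ell_0$,*
$$\mu^H_{\beta_1}(\mathrm{Rob}(a,b))\le e^{-c\ell\log\ell}.$$

*Proof.* Assume the event is nonempty. Let $T(w)$ be the least number of closed edges on a path in $H$ from $a$ to $w$, and put $t=\lfloor\alpha\ell/(2\log(1/\eta))\rfloor$. By Lemma 5(1),
$$\eta^t\,\mu_{\beta_2}(T(b)\le t)\ \le\ \tau^H_{\beta_0}(a,b)\ \le\ Ae^{-\alpha\ell}.$$
For large $\ell$ it follows that $\mu_s(T(b)>t)\ge\frac12$ for every $s\le\beta_2$.

Fix $\omega$ with $T(b)>t$. For $1\le i\le t$, let $\Pi_i$ be the set of edges joining $\{T=i-1\}$ to $\{T=i\}$. These sets are disjoint and consist of closed edges, and each separates $a$ from $b$.

Suppose $\omega'\supseteq\omega$ lies in $\mathrm{Rob}(a,b)$. Let $n_i=|\omega'\cap\Pi_i|$, and let $\bar n$ be the mean of the $n_i$. A connection must keep an edge of every $\Pi_i$, so by convexity
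$$\ell^{-4}\ \le\ \prod_{i=1}^t\big(1-(\eta/2)^{n_i}\big)\ \le\ \exp\big(-t(\eta/2)^{\bar n}\big).$$
Therefore, for large $\ell$,
$$|\omega'\setminus\omega|\ \ge\ t\bar n\ \ge\ t\,\frac{\log\big(t/(4\log\ell)\big)}{\log(2/\eta)}\ \ge\ c'\ell\log\ell .$$
Thus $\mathbb E_s[h_{\mathrm{Rob}(a,b)}]\ge\frac12c'\ell\log\ell$ for all $s\le\beta_2$. Integrate (4) from $\beta_1$ to $\beta_2$. ∎

The second step concerns independent percolation on a fixed graph. It uses the decomposition at pivotal edges due to Menshikov (1986). It also uses the inequality of van den Berg and Kesten (1985): two edge-disjoint open paths join $a$ to $b$ with probability at most $\mathbb P_p(a\leftrightarrow b)^2$.

**Lemma 7 (Pivotal edges).** *Let $\Gamma$ be a finite graph, and let $\sim$ be a reflexive symmetric relation on its vertices that holds for adjacent pairs. Let $K\ge1$ be an integer. Suppose that $\mathbb P^\Gamma_{p_1}(a\leftrightarrow b)\le K^{-2}$ whenever $a\not\sim b$, and that there is no chain $u=w_0\sim\dots\sim w_n=v$ with $n<2K$. Then*
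$$\mathbb P^\Gamma_{p_0}(u\leftrightarrow v)\le(p_0/p_1)^{K/2-1}.$$

*Proof.* Assume $u$ and $v$ are connected in $\Gamma$. Fix $p\in[p_0,p_1]$, and write $\mathbb P=\mathbb P_p^\Gamma$ and $\mathcal A=\{u\leftrightarrow v\}$. On $\mathcal A$, call an open edge *pivotal* if closing it destroys $\mathcal A$. Every simple open path from $u$ to $v$ crosses the pivotal edges $e_1,\dots,e_N$ in the same order and direction. Write $e_i=(b_{i-1},a_i)$, $a_0=u$ and $b_N=v$.

If $a_i\sim b_i$ for all $i$, then $a_0,b_0,\dots,a_N,b_N$ is a chain with $2N+1$ steps, so $N\ge K$. Hence
$$\mathbb P(\mathcal A)\le\mathbb P(\mathcal A,\,N\ge K)+\sum_{i=0}^{K-1}\mathbb P(\mathcal B_i),\qquad\mathcal B_i=\{\mathcal A,\ N\ge i,\ a_i\not\sim b_i\}.\tag{5}$$

**Exteriors.** Fix $i$. For $i\le j\le N$, let $U$ be the vertex set of the cluster of $u$ after closing $e_i$, with $U=\emptyset$ if $i=0$. Let $W$ be the vertex set of the cluster of $v$ after closing $e_{j+1}$, with $W=\emptyset$ if $j=N$. The corresponding *exterior* consists of $U$, $W$, and the states of all edges touching $U\cup W$. It does not record $j$.

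A possible exterior $\xi$ determines the vertices $a=a_i$ and $b=b_j$, and the graph $\Gamma_\xi$ obtained by removing $U\cup W$. Let $\mathcal E_\xi$ be the event that the edges touching $U\cup W$ have the prescribed states. It is independent of the edges of $\Gamma_\xi$.

On $\mathcal E_\xi$, a nonempty $U$ has a single open boundary edge, which ends at $a$. Likewise, a nonempty $W$ has a single open boundary edge, which ends at $b$. If also $a\leftrightarrow b$ in $\Gamma_\xi$, these edges are pivotal, and the pivotal edges inside $U$ are determined by $\xi$. So $\xi$ occurs as an exterior exactly on $\mathcal E_\xi\cap\{a\leftrightarrow b\text{ in }\Gamma_\xi\}$. For fixed $i$ a configuration has at most $N+1$ exteriors, and therefore
$$\sum_\xi\mathbb P(\mathcal E_\xi)\,\mathbb P(a\leftrightarrow b\text{ in }\Gamma_\xi)\ \le\ \mathbb E[(N+1)\mathbf 1_{\mathcal A}].$$

**Long steps.** On $\mathcal B_i$, take the exterior with $j=i$. No pivotal edge lies between $a_i$ and $b_i$, so by Menger's theorem two edge-disjoint open paths join them in $\Gamma_\xi$. Thus
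$$\mathbb P(\mathcal B_i)\ \le\sum_{\xi:\,a\not\sim b}\mathbb P(\mathcal E_\xi)\,\mathbb P(a\leftrightarrow b\text{ in }\Gamma_\xi)^2\ \le\ K^{-2}\,\mathbb E[(N+1)\mathbf 1_{\mathcal A}].$$

**Conclusion.** Insert this bound and Markov's inequality into (5) to get $1\le\frac2K\,\mathbb E[N+1\mid\mathcal A]$. By Russo's formula,
$$p\,\frac{d}{dp}\log\mathbb P^\Gamma_p(\mathcal A)=\mathbb E[N\mid\mathcal A]\ge K/2-1.$$
Integrate from $p_0$ to $p_1$. ∎

Let $H(y,r)$ be the subgraph of $G$ induced by $\{w:d(y,w)\ge r\}$.

**Theorem 8 (Detour bound).** *There are $c>0$ and $r_0>2\delta$ such that, for every integer $r\ge r_0$, every $y\in V$, and all $u,v\in H(y,r)$ with $(u|v)_y\le2\delta$,*
$$\tau_\beta^{H(y,r)}(u,v)\le e^{-cr\log r}.$$

*Proof.* Work in $H=H(y,r)$, and write $a\sim b$ if $(a|b)_y\ge r/2$. This relation is reflexive and holds for adjacent pairs. Put $K=r^2$. By (1), a chain from $u$ to $v$ with fewer than $2K$ steps would give $2\delta\ge r/2-\delta\lceil\log_2(2r^2)\rceil$, which fails for large $r$.

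If $a\not\sim b$, then
$$d(a,b)>d(y,a)+d(y,b)-r\ \ge\ \max\{d(y,a),d(y,b)\}\ \ge\ r.$$
At most $(\Delta+1)^{2\ell}$ pairs have this maximum equal to $\ell$. By Lemma 6, the $\mu^H_{\beta_1}$-probability that $\mathrm{Rob}(a,b)$ holds for some $a\not\sim b$ is at most
$$\sum_{\ell\ge r}(\Delta+1)^{2\ell}e^{-c\ell\log\ell}\ \le\ e^{-c'r\log r}$$
for large $r$.

For every other $\omega$, we have $\mathbb P^\omega_{p_1}(a\leftrightarrow b)\le r^{-4}=K^{-2}$ whenever $a\not\sim b$. So Lemma 7 applies to the graph $(V(H),\omega)$. By Lemma 5(2),
$$\tau^H_\beta(u,v)\ \le\ \mathbb E_{\omega\sim\mu^H_{\beta_1}}\big[\mathbb P^\omega_{p_0}(u\leftrightarrow v)\big]\ \le\ e^{-c'r\log r}+(p_0/p_1)^{r^2/2-1}.$$
Adjusting $c$ and $r_0$ completes the proof. ∎

## 4 Correlations Factor Along Geodesics

We now write a correlation as a sum over walks and classify each walk by its detour. The expansion is the classical random-line representation (Aizenman, 1982; Pfister and Velenik, 1999). Appendix B proves the form we need. In this section $\tau=\tau_\beta$, and $\mathcal W(x,z)$ is the set of walks from $x$ to $z$ that visit $z$ only at their end.

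**Lemma 9 (Path expansion).** *For each subgraph $H$ there are weights $w_H(\gamma)\ge0$, supported on walks in $H$, such that:*

1. *$\sum_{\gamma\in\mathcal W(x,z)}w_H(\gamma)=\tau^H(x,z)$.*
2. *$w_G(\gamma)\le w_H(\gamma)$ if $\gamma$ lies in $H$.*
3. *The walks in $\mathcal W(x,z)$ that visit $u$, and visit $v$ at the same time or later, have total $w_H$-weight at most $\tau^H(x,u)\tau^H(u,v)\tau^H(v,z)$.*

The next lemma finds, in any walk, a detour whose distance from $y$ is at most proportional to its radius.

**Lemma 10 (Locating a detour).** *Let $y$ lie on a geodesic from $x$ to $z$, and let $\gamma$ be a walk from $x$ to $z$. There are an integer $r\ge0$ and vertices $y',u,v$ within distance $9r$ of $y$ such that $\gamma$ lies in $H(y',r)$ and visits $u$ and $v$. If $r>2\delta$, then also $(u|v)_{y'}\le2\delta$.*

*Proof.* Write the geodesic as $y_0,\dots,y_n$ with $y=y_j$. Let $f(i)$ be the distance from $y_i$ to $\gamma$. Choose $i^*$ to maximize $f(i)-|i-j|/2$, and set $y'=y_{i^*}$ and $r=f(i^*)$. Then $\gamma$ lies in $H(y',r)$. Maximality gives
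$$|i^*-j|\le2r,\qquad f(i)\le r+|i-i^*|/2\quad\text{for all }i.$$

Let $i_-=\max\{0,i^*-4r\}$ and $i_+=\min\{n,i^*+4r\}$. Let $u$ and $v$ be vertices of $\gamma$ nearest to $y_{i_-}$ and $y_{i_+}$ respectively. They are within $3r$ of those vertices, and hence within $9r$ of $y$.

If $i_->0$, then $(u|y_{i_-})_{y'}\ge d(y',y_{i_-})-d(u,y_{i_-})\ge r$. If $i_-=0$, then $u=y_{i_-}=x$ and this product equals $d(y',x)\ge r$. In the same way, $(v|y_{i_+})_{y'}\ge r$. By (1),
$$0=(y_{i_-}|y_{i_+})_{y'}\ge\min\{r,(u|v)_{y'}\}-2\delta,$$
which proves the last claim. ∎

**Theorem 11 (Ancona inequality for the Ising model).** *There is a constant $C_0$ such that, whenever $y$ lies on a geodesic from $x$ to $z$,*
$$\tau(x,y)\,\tau(y,z)\ \le\ \tau(x,z)\ \le\ C_0\,\tau(x,y)\,\tau(y,z).$$

*Proof.* The lower bound is Griffiths' inequality. For the upper bound, assign to each $\gamma\in\mathcal W(x,z)$ a tuple $(r,y',u,v)$ from Lemma 10, named so that $u$ is visited first. By Lemma 9(2) and (3), the walks with a given tuple have total $w_G$-weight at most
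$$\tau(x,u)\,\tau^{H(y',r)}(u,v)\,\tau(v,z).$$
Set $g(r)=1$ for $r<r_0$ and $g(r)=e^{-cr\log r}$ otherwise. By Theorem 8, the middle factor is at most $g(r)$. By (2) and the triangle inequality for $D$,
$$\tau(x,u)\le e^{9\Lambda r}\tau(x,y),\qquad\tau(v,z)\le e^{9\Lambda r}\tau(y,z).$$
There are at most $(\Delta+1)^{27r}$ tuples for each $r$. The claim follows from Lemma 9(1), with
$$C_0=\sum_{r\ge0}(\Delta+1)^{27r}e^{18\Lambda r}g(r)<\infty.\qquad∎$$

## 5 Hyperbolic Representability and Sample Complexity

Theorem 11 says that $D$ is additive along geodesics, up to a constant that does not grow with their length. This is the property needed for an additive embedding.

**Theorem 12 (Characterization).** *Consider any family of Ising models on finite connected graphs, not assumed hyperbolic, with common $\Delta$ and $J_\pm$. Let $0<\beta<\beta_{\exp}$. The following are equivalent.*

1. *There is a $\delta$ such that every graph in the family is $\delta$-hyperbolic.*
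2. *There are $k$, $\kappa>0$ and $C$ such that every model in the family has a representation $\phi:V\to\mathbb H^k_\kappa$ with additive error $C$. That is, for all $u,v$,*
$$e^{-C}\,e^{-d_{\mathbb H}(\phi(u),\phi(v))}\ \le\ \langle X_uX_v\rangle\ \le\ e^{C}\,e^{-d_{\mathbb H}(\phi(u),\phi(v))}.$$

*Proof.* Choose $\beta_0>\beta$ at which the family decays with common constants.

**(1) implies (2).** Theorem 11 implies that $D$ is Gromov hyperbolic. The associated visual metric on $V$ is doubling, so its square root embeds in a Euclidean space. Adding a height coordinate gives $\phi$ in the upper half-space model. This is the method of Bonk and Schramm (2000), and Appendix C gives the full argument.

**(2) implies (1).** The bound (2) does not use hyperbolicity, so $\phi$ is a quasi-isometric embedding of $(V,d)$ with uniform constants. A geodesic space that embeds quasi-isometrically in a hyperbolic geodesic space is itself hyperbolic, with a constant depending only on those of the embedding and the target (Bridson and Haefliger, 1999, Theorem III.H.1.9). ∎

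**Halfspace readouts.** If $x$ is more correlated with $a$ than with $b$ by a factor exceeding $e^{2C}$, then $\phi(x)$ lies on the side of $\phi(a)$ of the hyperplane bisecting $\phi(a)$ and $\phi(b)$. All such prototype comparisons are therefore realized by geodesic halfspaces, a class of VC dimension $k+1$ at every depth. A bound on multiplicative distortion alone does not give this.

Factorization also makes the representation learnable. Estimating a correlation of size $e^{-\Theta(R)}$ by its empirical mean takes $e^{\Theta(R)}$ samples, but its exponent can be recovered from correlations of constant size.

**Theorem 13 (Minimax rate).** *A learner knows the constants in the standing assumptions, but not the edges or couplings, and observes $n$ independent spin configurations. There is a constant $C$ with the following properties. For $\varepsilon\in(0,\frac12]$, call $\hat\phi:V\to\mathbb H^k_\kappa$ accurate if*
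$$|d_{\mathbb H}(\hat\phi(u),\hat\phi(v))-D(u,v)|\le\varepsilon D(u,v)+C\quad\text{for all }u,v.$$

1. *Achievability. For $\zeta\in(0,1)$, some learner is accurate with probability at least $1-\zeta$ using $n=e^{O(1/\varepsilon)}\log(|V|/\zeta)$ samples.*
2. *Optimality. On the complete $m$-ary tree with equal couplings and unknown vertex labels, any learner that is accurate with probability at least $\frac12$ needs $n\ge\log_2|V|-O(1)$.*

*Proof.* For achievability, estimate all correlations above $e^{-O(1/\varepsilon)}$ and take shortest paths in the resulting weighted graph. By Theorem 11, each junction along a geodesic adds only a constant error. For optimality, one output is accurate for only $e^{O(|V|)}$ of the $|V|!$ labelings, while one sample contains $|V|$ bits. Appendix D gives the details. ∎

## 6 Discussion

### 6.1 Related Work

**Correlation metrics.** The closest result in learning theory is the high-temperature extension of Rawal and Vishwanath (2026). Theorem 12 replaces its multiplicative distortion by additive error, and its temperature condition by $\beta<\beta_{\exp}$. It also replaces bounded lateral range by a necessary and sufficient condition. Anandkumar and Valluvan (2013) use local approximate additivity of log-correlations on graphs of large girth. Reconstruction from short distances, and counting lower bounds like ours, are familiar from phylogenetics (Erdős et al., 1999).

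**Ancona inequalities.** Ancona (1987) proved factorization of Green functions in negative curvature under a spectral gap. Gouëzel and Lalley (2013) and Gouëzel (2014) reached the spectral radius for symmetric random walks on hyperbolic groups, using bounds on sums of squared Green functions. The plan of proving a superexponential detour estimate first comes from this literature. Blachère, Haïssinsky and Mathieu (2011) showed that factorization makes the Green metric hyperbolic.

**Beyond square-summability.** For Bernoulli percolation, Hutchcroft (2019, 2020) controls long paths when the two-point function is a bounded operator on $\ell^2$. He shows that this range extends past criticality on nonamenable quasi-transitive hyperbolic graphs. Such conditions compare decay with growth. On an $m$-ary tree they stop at the Kesten–Stigum threshold $m\tanh^2(\beta J)=1$, although correlations decay at every positive temperature. Theorem 8 needs no comparison of this kind. To our knowledge, Theorem 11 is the first Ancona inequality for the Ising model that holds on all bounded-degree hyperbolic graphs at an arbitrary exponential decay rate.

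### 6.2 Summary

In the interior of the exponential-decay phase, the correlations of a bounded-degree ferromagnet have hyperbolic geometry exactly when its graph does. That geometry can be learned to fixed relative accuracy at the minimax rate $\Theta(\log|V|)$.

The results concern zero-field ferromagnets and make no claim at $\beta=\beta_{\exp}$ or under subexponential decay. The constants, including the dimension $k$, are independent of the size of the graph but are not optimized. Theorem 13 is a statement about samples: the metric is estimated in polynomial time, but we do not claim an efficient algorithm for fitting $\hat\phi$ to it.

## Appendix A. Proof of the Sprinkling Lemma

Order the edges. Let $\pi_s(\psi)$ be the $\mu_s$-probability that $e$ is open, given states $\psi$ of the earlier edges. Inequality (3) holds for the conditional measure too, and all its terms are nonnegative. Hence $\frac{d}{ds}\pi_s\ge2J_-\pi_s(1-\pi_s)$. On $[s,s']$ these probabilities are bounded away from $0$ and $1$. So for all sufficiently small $\eta>0$,
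$$\pi_{s'}(\psi')\ \ge\ \pi_{s'}(\psi)\ \ge\ \pi_s(\psi)+\eta\qquad\text{whenever }\psi\le\psi'.$$

We sample $\omega\sim\mu_s$ and $\omega'\sim\mu_{s'}$ one edge at a time, keeping $\omega\le\omega'$. Write $\pi$ and $\pi'$ for the current conditional probabilities.

**Item 1.** Draw $\omega_e\sim\mathrm{Bern}(\pi)$ and $\chi_e\sim\mathrm{Bern}(\eta)$ independently. Their maximum has mean at most $\pi+\eta\le\pi'$. We can therefore draw $\omega'_e\sim\mathrm{Bern}(\pi')$ with $\omega'_e\ge\max\{\omega_e,\chi_e\}$. The resulting $\chi$ is independent of $\omega$.

**Item 2.** Draw $\omega'_e\sim\mathrm{Bern}(\pi')$ and $\chi_e\sim\mathrm{Bern}(1-\eta)$ independently. Their product has mean at least $\pi'-\eta\ge\pi$. We can therefore draw $\omega_e\sim\mathrm{Bern}(\pi)$ with $\omega_e\le\omega'_e\chi_e$. The resulting $\chi$ is independent of $\omega'$. ∎

## Appendix B. Proof of the Path Expansion

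Identify subgraphs with edge sets, and put $t_e=\tanh(\beta J_e)$. For $F\subseteq E$ and $S\subseteq V$, let $Z_F(S)$ be the sum of $\prod_{e\in Y}t_e$ over all $Y\subseteq F$ whose set of odd-degree vertices is $S$. Write $Z_F=Z_F(\emptyset)$. Expanding $\prod_{\{u,v\}\in F}(1+t_{uv}x_ux_v)$ gives, at every temperature,
$$\tau^F(x,z)=Z_F(\{x\}\triangle\{z\})/Z_F .$$

Fix a total order on $E$. For a walk $\gamma=(\gamma_0,\dots,\gamma_n)$ with edges $e_1,\dots,e_n$, put $F_0=F$. Obtain $F_i$ from $F_{i-1}$ by deleting all edges at $\gamma_{i-1}$ that are at most $e_i$ in the order. Call $\gamma$ *admissible* if $e_i\in F_{i-1}$ for all $i$. In that case set $F^\gamma=F_n$ and
$$w_F(\gamma)=\frac{Z_{F^\gamma}}{Z_F}\prod_{i=1}^nt_{e_i}.$$
All other walks have weight zero.

**Item 1.** Let $Y\subseteq F$ have odd-degree set $\{x\}\triangle\{z\}$. Starting at $x$, repeatedly traverse and remove the smallest remaining edge of $Y$ at the current vertex, stopping at $z$. Such an edge exists because the current vertex has odd degree. This produces an admissible $\gamma\in\mathcal W(x,z)$ and leaves an even subgraph of $F^\gamma$. Taking the union inverts the procedure, so it is a bijection. Summing the weights proves the claim.

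**Item 2.** Let $\gamma$ lie in $F\subseteq E$ and be admissible in $E$, and put $Q=E\setminus E^\gamma$. Then $\gamma$ is admissible in $F$, and $F^\gamma=F\setminus Q$. For an edge $e=\{a,b\}\notin B$,
$$Z_{B\cup\{e\}}/Z_B=1+t_e\,\tau^B(a,b).$$
This ratio is at least $1$ and increases with $B$. Restoring the edges of $Q$ one at a time therefore gives $Z_E/Z_{E\setminus Q}\ge Z_F/Z_{F\setminus Q}$, which is the claim.

**Item 3.** Weights satisfy $w_F(\gamma\gamma')=w_F(\gamma)\,w_{F^\gamma}(\gamma')$. Cut the walk at its first visit to $u$, and then at its first visit to $v$ from that time on. The pieces lie in $\mathcal W(x,u)$, $\mathcal W(u,v)$ and $\mathcal W(v,z)$. Sum over the third piece, then the second, then the first. By item 1, each sum is a correlation in a subgraph of $F$, and so is at most the corresponding correlation in $F$. ∎

## Appendix C. Construction of the Additive Representation

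Write $[x|z]_w=\frac12\big(D(x,w)+D(z,w)-D(x,z)\big)$.

### C.1 The Correlation Metric Is Hyperbolic

For $y$ on a geodesic from $x$ to $z$, and any $w$, we have $(x|y)_w+(y|z)_w=d(w,y)+(x|z)_w$. As $y$ moves along the geodesic, the difference of the two terms on the left passes from nonnegative to nonpositive in unit steps. Choose $y$ where they differ by at most $1$. Definition 1 then gives $d(w,y)\le(x|z)_w+2\delta+1$.

Also $[x|z]_w\le[x|z]_y+D(w,y)$, and $[x|z]_y\le\frac12\log C_0$ by Theorem 11. So there is a constant $C_1>0$ such that
$$(x|z)_w\le\delta+1\quad\Longrightarrow\quad[x|z]_w\le C_1.\tag{6}$$

Now take any $o,x,y,z$, and assume by symmetry that $(x|y)_o\le(y|z)_o$. Let $w$ be the vertex at distance $\lfloor(x|y)_o\rfloor$ from $o$ on a geodesic from $o$ to $y$. Definition 1 gives $(w|x)_o,(w|z)_o\ge d(o,w)-\delta$. Equivalently, $(o|x)_w,(o|z)_w\le\delta$. Every metric satisfies the identity
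$$(x|y)_o=d(o,w)+(x|y)_w-(o|x)_w-(o|y)_w .$$
Since $(o|y)_w=0$, it yields $(x|y)_w\le\delta+1$. Applying the same identity to $D$ and using (6),
$$[x|y]_o\le D(o,w)+C_1,\qquad[x|z]_o\ge D(o,w)-2C_1 .$$
Hence $D$ satisfies the inequality of Definition 1 with constant $\delta'=3C_1$.

### C.2 A Doubling Visual Metric

Fix $o\in V$, and put $a=(\log2)/\delta'$. Define $q(x,z)=e^{-a[x|z]_o}$ for $x\ne z$, and $q(x,x)=0$. Then $q$ is symmetric and $q(x,z)\le2\max\{q(x,y),q(y,z)\}$. By the lemma of Frink (1937), any such function admits a metric $\varrho$ with $q/4\le\varrho\le q$.

We show that every $\varrho$-ball $B$ of radius $s$ is a union of boundedly many sets of diameter at most $s/2$. Since $\varrho\le1$, we may assume $s\le1$. Distinct $z,z'\in B$ satisfy $[z|z']_o\ge T$, where $T=-a^{-1}\log(8s)$. Put $T'=T+a^{-1}\log16+\delta'>0$.

For $z\in B$, let $\pi(z)$ be the first vertex with $D(o,\cdot)\ge T'+C_1$ on a fixed geodesic from $o$ to $z$. If there is none, let $\pi(z)=z$. Then $D(o,\pi(z))\le T'+C_1+\Lambda$. If $\pi(z)\ne z$, then (6) gives
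$$[\pi(z)|z]_o=D(o,\pi(z))-[o|z]_{\pi(z)}\ \ge\ T'.$$

**Fibers are small.** Distinct $z,z'$ with $\pi(z)=\pi(z')$ satisfy $[z|z']_o\ge T'-\delta'$, so $\varrho(z,z')\le s/2$.

**Fibers are few.** For distinct $z,z'\in B$, apply (1) in the metric $D$ to the sequence $\pi(z),z,z',\pi(z')$, omitting consecutive repetitions. This gives $[\pi(z)|\pi(z')]_o\ge T-2\delta'$. Hence
$$D(\pi(z),\pi(z'))\le2(T'-T+C_1+\Lambda+2\delta'),$$
which is a constant. By (2) and the degree bound, $\pi$ takes boundedly many values.

### C.3 The Embedding

The theorem of Assouad (1983) states that the square root of a doubling metric has a bi-Lipschitz embedding in a Euclidean space, with dimension and distortion depending only on the doubling constant. So there is $f:V\to\mathbb R^{k-1}$ with $\|f(x)-f(z)\|^2\asymp q(x,z)$.

In the upper half-space model, set
$$\phi(x)=(f(x),h(x)),\qquad h(x)=e^{-aD(o,x)/2}.$$
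For $x\ne z$ we have $[x|z]_o\le\min\{D(o,x),D(o,z)\}$, so $h(x)^2$ and $h(z)^2$ are at most $q(x,z)$. The distance $d_1$ at curvature $-1$ therefore satisfies
$$\cosh d_1(\phi(x),\phi(z))=\frac{\|f(x)-f(z)\|^2+h(x)^2+h(z)^2}{2h(x)h(z)}\ \asymp\ \frac{q(x,z)}{h(x)h(z)}=e^{aD(x,z)/2}.$$
Thus $d_1(\phi(x),\phi(z))=\frac a2D(x,z)+O(1)$. Taking $\kappa=a^2/4$ multiplies distances by $2/a$, which gives bounded additive error. ∎

## Appendix D. Sample Complexity Details

### D.1 Achievability

Put $C_2=2+\log C_0$, $M=\lceil C_2/(\alpha\varepsilon)\rceil$ and $L=\Lambda M$. Let $\hat\tau$ denote the empirical correlations. By Hoeffding's inequality, if $n\ge200e^{2L}\log(|V|^2/\zeta)$, then with probability at least $1-\zeta$ we have $|\hat\tau-\tau_\beta|\le e^{-L}/10$ for all pairs. Assume this holds.

Join $a$ and $b$ by a link of length $1-\log\hat\tau(a,b)$ whenever $\hat\tau(a,b)\ge e^{-L}/2$. Each link has length in $[D(a,b),D(a,b)+2]$, and every pair with $d(a,b)\le M$ is linked. Let $\hat D$ be the resulting shortest-path metric. The triangle inequality gives $\hat D\ge D$.

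For the reverse bound, cut a geodesic from $u$ to $v$ into at most $d(u,v)/M+1$ pieces of length at most $M$. Applying Theorem 11 at each cut, and then (2),
$$\hat D(u,v)\ \le\ D(u,v)+C_2\Big(\frac{d(u,v)}M+1\Big)\ \le\ (1+\varepsilon)D(u,v)+C_2+\log A .$$

Let $C_3$ be $C_2+\log A$ plus the additive error from Theorem 12. The learner returns any $\hat\phi$ satisfying
$$\frac{\hat D(u,v)}{1+\varepsilon}-C_3\ \le\ d_{\mathbb H}(\hat\phi(u),\hat\phi(v))\ \le\ \hat D(u,v)+C_3\quad\text{for all }u,v.$$
The representation from Theorem 12 satisfies these constraints, so such a map exists. Every map that satisfies them is accurate with $C=2C_3$. ∎

### D.2 Optimality

Let $N=|V|$, and label the tree by a uniformly random bijection. Here $D=\lambda d$ with $\lambda=-\log\tanh(\beta J)$. By fixing its internal randomness, we may assume that the learner is deterministic and succeeds with average probability at least $\frac12$. It then has at most $2^{nN}$ possible outputs.

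Fix an output $\hat\phi$ that is accurate for some labeling, and put $\rho=2\lambda+C$. Two labels whose images are within distance $\rho$ have $D\le2(\rho+C)$ under that labeling. So each label has at most $B$ labels within image distance $\rho$, where $B$ depends only on $m$, $\lambda$ and $C$.

Under any labeling for which $\hat\phi$ is accurate, the image of a child lies within $\rho$ of the image of its parent. Choosing labels from the root downward, we see that there are at most $NB^N$ such labelings. Therefore
$$\frac12\ \le\ \frac{2^{nN}NB^N}{N!}\ \le\ \Big(\frac{2^{n+1}eB}{N}\Big)^N,$$
which gives $n\ge\log_2N-\log_2(4eB)$. ∎
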